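# Sampling One Label and Tying Two: Short Proofs of Generalization and Inconsistency for Multi-Label Ranking

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-label ranking is usually carried out by minimizing a surrogate for the (partial) ranking loss. Wu, Li, Xu and Zhu showed that a reweighted univariate surrogate has a generalization bound of order $\sqrt{c/n}$, for $c$ labels and $n$ examples, although it violates their necessary condition for Fisher consistency. Their bound relies on a vector-contraction inequality, and their condition on explicit Bayes predictors and a case analysis. This paper gives simpler proofs of both results. For generalization, we draw one label from each example, which turns the loss into a binary margin loss. The resulting bound implies all three of their learning guarantees and has no factor depending on $c$. For consistency, we observe that two labels with proportional risks can be given the same score at no cost. This proves their condition for every nonnegative base loss. The only result used without proof is McDiarmid's inequality.

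## 1 Introduction

In Multi-Label Ranking (MLR), a predictor scores $c$ labels and is charged whenever it fails to place a relevant label above an irrelevant one. This loss is discontinuous, so algorithms minimize a surrogate. Pairwise surrogates have $O(c^2)$ terms, whereas univariate surrogates have only $c$.

Wu, Li, Xu and Zhu [1] studied how the terms of a univariate surrogate should be weighted. Their main result has two parts.

- The reweighted loss $L_{u_3}$ has a learning guarantee of order $\sqrt{c/n}$ (their Theorem 2). Two other weightings receive guarantees of order $c/\sqrt n$ (their Theorems 1 and 3).
- The weights of a consistent surrogate must satisfy an algebraic identity (their Theorem 4), which $L_{u_3}$ violates.

We reprove both parts with fewer tools and obtain stronger conclusions. Table 1 gives the comparison.

**Table 1.** Results and proof ingredients.

| | Wu et al. [1] | This paper |
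|---|---|---|
| Bound for $\mathcal A^{u_2}$ | $c\hat R_S^{u_2}+O(c/\sqrt n)$ | $c\hat R_S^{u_2}+O(1/\sqrt n)$ |
| Bound for $\mathcal A^{u_3}$ | $\hat R_S^{u_3}+O(\sqrt{c/n})$ | $\hat R_S^{u_3}+O(1/\sqrt n)$ |
| Bound for $\mathcal A^{u_4}$ | $\hat R_S^{u_4}+O(c/\sqrt n)$ | $\hat R_S^{u_4}+O(1/\sqrt n)$ |
| Contraction step | three Lipschitz estimates and vector contraction, which uses Khintchine's inequality | one scalar contraction |
| Consistency condition | three base losses | every nonnegative base loss |
| Its proof | Bayes predictors for each loss, a sign criterion, six cases | one lemma on ties, no cases |

Each proof rests on one observation. First, the weights of $L_{u_3}/2$ form a probability distribution on the labels. The average over labels can therefore leave the supremum together with the ghost sample in the usual symmetrization step, and what remains is a scalar problem. Second, proportional functions have the same minimizers. A tie between two labels can therefore be produced without computing any minimizer.

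Section 2 discusses earlier work. Sections 3 and 4 fix the setting and the losses, Section 5 states the results, and Section 6 concludes. Complete proofs are in Appendices A and B.

## 2 Related Work

**Consistency.** Gao and Zhou [2] described the Bayes predictors of the (partial) ranking loss. Dembczyński, Kotłowski and Hüllermeier [3] proved that suitably weighted exponential and logistic losses are consistent for the partial ranking loss. Our Eq. (8) is a form of their Lemma 3.1. The necessary condition studied here is due to [1], and so is the two-point test distribution (Case 1.1 of their proof). We keep that distribution and replace the argument around it.

**Generalization analysis.** The guarantees in [1] use a base theorem of Wu and Zhu [4]. That theorem rests on Maurer's vector-contraction inequality [5], whose constant $\sqrt2$ comes from the sharp Khintchine inequality [6]. The conference version of [1] refines the guarantees according to class imbalance. For losses that are Lipschitz in the $\ell_\infty$ norm, covering-number methods give a polylogarithmic dependence on $c$ [7, 8]. Further vector-contraction inequalities for multi-label learning appear in [9, 10]. These methods cover more losses than ours, with heavier machinery. We have not found the logarithm-free bound of Theorem 1 in the literature.

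The ingredients of our reduction are known. The block feature map is used in [7, 8]. Random label indices appear in the regret analysis of [3] and in the pick-one-label reduction of [11]. Moving an average outside a supremum is a standard device for $U$-processes [12]. Scalar contraction is due to Ledoux and Talagrand [13], and we reproduce the argument of Meir and Zhang [14].

## 3 Preliminaries

**Notations.** We write $[\![\pi]\!]$ for the indicator of a statement $\pi$, and set $\operatorname{sign}(0)=0$. The variables $\sigma_1,\dots,\sigma_n$ are independent uniform signs, independent of everything else. When the instance is clear, $f_j$ stands for $f_j(\mathbf x)$.

### 3.1 Problem Setting

Let $c\ge2$. A label vector $\mathbf y\in\{-1,+1\}^c$ splits the labels into the sets $S^\pm_{\mathbf y}=\{j:y_j=\pm1\}$. It is *nontrivial* if both sets are nonempty, or equivalently if $1-c\le\sum_jy_j\le c-1$. The ranking loss is defined only for such vectors, so all label vectors below are nontrivial.

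The sample $S=\{(\mathbf x_i,\mathbf y_i)\}_{i=1}^n$ consists of independent draws from a distribution $P$. A predictor is a measurable map $f:\mathcal X\to\mathbb R^c$.

### 3.2 Evaluation Measures

The *ranking loss* is
$$L_r^{0/1}(f,\mathbf y)=\frac1{|S^+_{\mathbf y}||S^-_{\mathbf y}|}\sum_{(p,q)\in S^+_{\mathbf y}\times S^-_{\mathbf y}}[\![f_p\le f_q]\!].$$
Given penalties $\alpha_{\mathbf y}>0$, the *general partial ranking loss* is
$$L_{gpr}^{0/1}(f,\mathbf y)=\alpha_{\mathbf y}\sum_{(p,q)\in S^+_{\mathbf y}\times S^-_{\mathbf y}}\Big([\![f_p<f_q]\!]+\tfrac12[\![f_p=f_q]\!]\Big).\tag{1}$$
The choice $\alpha_{\mathbf y}=1/(|S^+_{\mathbf y}||S^-_{\mathbf y}|)$ gives the *partial ranking loss* $L_{pr}^{0/1}$.

### 3.3 Risk and Regret

The risk $R(f)$ and the empirical risk $\hat R_S(f)$ are the means of a loss under $P$ and over $S$. Superscripts identify the loss. The regret of $f$ is its risk minus the infimum of the risk over all predictors.

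A surrogate is *consistent* w.r.t. Eq. (1) if, for every $P$ and every sequence of predictors whose surrogate regret tends to zero, the regret for Eq. (1) also tends to zero. Wu et al. work with the formulation that every Bayes predictor of the surrogate is a Bayes predictor of Eq. (1). Our proof applies directly to both formulations.

## 4 Methods

### 4.1 Surrogate Losses

Fix a base loss $\ell:\mathbb R\to[0,\infty)$ and penalties $\beta^\pm_{\mathbf y}>0$. The *general reweighted univariate loss* is
$$L_u(f,\mathbf y)=\beta^+_{\mathbf y}\sum_{p\in S^+_{\mathbf y}}\ell(f_p)+\beta^-_{\mathbf y}\sum_{q\in S^-_{\mathbf y}}\ell(-f_q).\tag{2}$$
Table 2 lists the four instances considered in [1].

**Table 2.** Penalties, with $k=|S^+_{\mathbf y}|$.

| Loss | $1/\beta^+_{\mathbf y}$ | $1/\beta^-_{\mathbf y}$ |
|---|---|---|
| $L_{u_1}$ | $c$ | $c$ |
| $L_{u_2}$ | $k(c-k)$ | $k(c-k)$ |
| $L_{u_3}$ | $k$ | $c-k$ |
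| $L_{u_4}$ | $\min\{k,c-k\}$ | $\min\{k,c-k\}$ |

### 4.2 Learning Algorithms

Let $\kappa$ be a kernel with Hilbert space $\mathbb H$ and feature map $\Phi$. We regard $\mathbf W=(\mathbf w_1,\dots,\mathbf w_c)$ as a single vector in the Hilbert space $\mathbb H^c$, so that $\|\mathbf W\|^2=\sum_j\|\mathbf w_j\|^2$. The hypothesis class is
$$\mathcal F=\big\{\mathbf x\mapsto(\langle\mathbf w_j,\Phi(\mathbf x)\rangle)_{j=1}^c:\ \|\mathbf W\|\le\Lambda\big\}.\tag{3}$$
The algorithm $\mathcal A^{u_k}$ minimizes $\hat R_S^{u_k}(f)+\lambda\|\mathbf W\|^2$. As in [1], its learning guarantee is a bound that holds uniformly over $\mathcal F$. Suprema over $\mathcal F$ are taken to be measurable, which is automatic when $\mathbb H$ is separable.

## 5 Theoretical Analyses

### 5.1 Generalization Analyses

We use the hypotheses of [1], except that convexity is not needed.

**Assumption 1 (The common assumptions).**

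1. The hypothesis class is given by Eq. (3).
2. The sample is i.i.d., and $\kappa(\mathbf x,\mathbf x)\le r^2$ for all $\mathbf x$.
3. The base loss is $\rho$-Lipschitz, and $[\![z\le0]\!]\le\ell(z)\le B$.

The lower bound on $\ell$ is the standing convention of [1, Section 4.1]. Item 3 is needed only at the margins $y_jf_j(\mathbf x)$ with $f\in\mathcal F$, all of which lie in $[-\Lambda r,\Lambda r]$.

We first place the losses in a single chain, so that only one of them has to be analyzed.

**Lemma 1 (The order of the losses; proof in Appendix A.1).** *If $\ell(z)\ge[\![z\le0]\!]$, then pointwise*
$$L_{pr}^{0/1}\le L_r^{0/1}\le L_{u_3}\le L_{u_4}\le cL_{u_2}.$$

**Theorem 1 (Learning guarantee of $\mathcal A^{u_3}$; proof in Appendix A.2).** *Let Assumption 1 hold and let $\delta\in(0,1)$. With probability at least $1-\delta$, every $f\in\mathcal F$ satisfies*
$$R_{0/1}^{pr}(f)\le R_{0/1}^r(f)\le R^{u_3}(f)\le\hat R_S^{u_3}(f)+\frac{4\rho\Lambda r}{\sqrt n}+2B\sqrt{\frac{\log(1/\delta)}{2n}}.\tag{4}$$

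The complexity term is smaller than that of [1, Theorem 2] by a factor $\sqrt{2c}$. All three guarantees of [1] follow with their original constants.

**Corollary 1 (Theorems 1–3 of [1]; proof in Appendix A.3).** *On the same event, every $f\in\mathcal F$ satisfies*
$$R_{0/1}^{pr}(f)\le R_{0/1}^r(f)\le\hat E(f)+2\sqrt2\,K\,\frac{\rho\Lambda r}{\sqrt n}+3MB\sqrt{\frac{\log(2/\delta)}{2n}}$$
*for each of the triples*
$$(\hat E,K,M)=\Big(c\hat R_S^{u_2},\tfrac{c^2}{c-1},\tfrac{c^2}{c-1}\Big),\qquad\big(\hat R_S^{u_3},2\sqrt c,2\big),\qquad\big(\hat R_S^{u_4},c,c\big).$$

### 5.2 Consistency Analyses

Here $\ell$ is any nonnegative function, and Assumption 1 is not used. The following is Theorem 4 of [1], which was stated there for the exponential, logistic and squared hinge losses.

**Theorem 2 (Necessary condition for consistency; proof in Appendix B.2).** *If Eq. (2) is consistent w.r.t. Eq. (1), then there is $\tau>0$ such that $\beta^+_{\mathbf y}\beta^-_{\mathbf y}=\tau\alpha_{\mathbf y}^2$ for every nontrivial $\mathbf y$.*

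Allowing trivial label vectors in $P$ would only strengthen the hypothesis, so the theorem covers that convention too.

**Corollary 2 (Inconsistency of $L_{u_1}$, $L_{u_3}$ and $L_{u_4}$; proof in Appendix B.3).** *For $c\ge4$ and every base loss, none of $L_{u_1},L_{u_3},L_{u_4}$ is consistent w.r.t. the partial ranking loss.*

Adding a third point to the test distribution determines each penalty separately. This refinement is not needed for the results above.

**Proposition 1 (A sharper condition; proof in Appendix B.4).** *If $c\ge3$ and Eq. (2) is consistent w.r.t. Eq. (1), then there are $\tau^+,\tau^->0$ such that $\beta^+_{\mathbf y}=\tau^+\alpha_{\mathbf y}$ and $\beta^-_{\mathbf y}=\tau^-\alpha_{\mathbf y}$ for every nontrivial $\mathbf y$.*

In particular, $L_{u_3}$ is already inconsistent for $c=3$. There $\alpha_{\mathbf y}$ is constant, while $\beta^+_{\mathbf y}$ takes the values $1$ and $1/2$.

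## 6 Conclusion and Discussion

The learning guarantees of [1] follow from the classical argument for binary classification, applied to one random label per example. Their consistency condition follows from a tie between two labels.

Eq. (4) and Lemma 1 give $\mathcal A^{u_2}$, $\mathcal A^{u_3}$ and $\mathcal A^{u_4}$ the same remainder term. In these bounds, the advantage of $\mathcal A^{u_3}$ is that it works with the smallest of the three empirical terms. Independence of $c$ is meant for fixed $\Lambda,r,\rho,B$, as are the orders in [1]. The norm needed to fit a given problem may still grow with $c$.

## References

[1] G. Wu, C. Li, K. Xu, J. Zhu. Rethinking and reweighting the univariate losses for multi-label ranking: consistency and generalization. arXiv:2105.05026, 2021. Revised version in *NeurIPS*, 2021. Theorem numbers refer to the arXiv preprint.

[2] W. Gao, Z.-H. Zhou. On the consistency of multi-label learning. *Artificial Intelligence*, 199–200, 2013.

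[3] K. Dembczyński, W. Kotłowski, E. Hüllermeier. Consistent multilabel ranking through univariate loss minimization. *ICML*, 2012.

[4] G. Wu, J. Zhu. Multi-label classification: do Hamming loss and subset accuracy really conflict with each other? *NeurIPS*, 2020.

[5] A. Maurer. A vector-contraction inequality for Rademacher complexities. *ALT*, 2016.

[6] S. J. Szarek. On the best constants in the Khinchin inequality. *Studia Mathematica*, 58, 1976.

[7] Y. Lei, Ü. Dogan, D.-X. Zhou, M. Kloft. Data-dependent generalization bounds for multi-class classification. *IEEE Transactions on Information Theory*, 65, 2019.

[8] L. Wu, A. Ledent, Y. Lei, M. Kloft. Fine-grained generalization analysis of vector-valued learning. *AAAI*, 2021.

[9] Y.-F. Zhang, M.-L. Zhang. Generalization analysis for multi-label learning. *ICML*, 2024.

[10] Y.-F. Zhang, M.-L. Zhang. Tight and fast bounds for multi-label learning. *ICML*, 2025.

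[11] A. K. Menon, A. S. Rawat, S. Reddi, S. Kumar. Multilabel reductions: what is my loss optimising? *NeurIPS*, 2019.

[12] S. Clémençon, G. Lugosi, N. Vayatis. Ranking and empirical minimization of U-statistics. *Annals of Statistics*, 36, 2008.

[13] M. Ledoux, M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[14] R. Meir, T. Zhang. Generalization error bounds for Bayesian mixture algorithms. *Journal of Machine Learning Research*, 4, 2003.

[15] C. McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*, 1989.

## Appendix A Generalization Analyses

### A.1 Proof of Lemma 1

The first inequality is clear. If $f_p\le f_q$, then $f_p\le0$ or $-f_q\le0$. Hence
$$[\![f_p\le f_q]\!]\le\ell(f_p)+\ell(-f_q),$$
and averaging over $S^+_{\mathbf y}\times S^-_{\mathbf y}$ gives the second. The last two follow by comparing the penalties in Table 2, since
$$\max\Big\{\frac1k,\frac1{c-k}\Big\}=\frac1{\min\{k,c-k\}}\le\frac c{k(c-k)}.\qquad\square$$

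### A.2 Proof of Theorem 1

We use McDiarmid's inequality [15] in the following form. Let $G$ be a function of $n$ independent variables that changes by at most $D$ when any one variable is changed. Then $G\le\mathbb EG+D\sqrt{n\log(1/\delta)/2}$ with probability at least $1-\delta$.

We also use scalar contraction, whose short proof is included for completeness.

**Lemma A.1 (Scalar contraction [13, 14]).** *Let $\ell$ be $\rho$-Lipschitz on a bounded set $I\subset\mathbb R$, and let $T\subset I^n$ be nonempty. Then*
$$\mathbb E\sup_{t\in T}\sum_i\sigma_i\ell(t_i)\le\rho\,\mathbb E\sup_{t\in T}\sum_i\sigma_it_i.$$

*Proof.* For any bounded $h:T\to\mathbb R$,
$$\begin{aligned}2\,\mathbb E_{\sigma_i}\sup_t\,[h(t)+\sigma_i\ell(t_i)]&=\sup_{s,t}\,[h(s)+h(t)+\ell(s_i)-\ell(t_i)]\\&\le\sup_{s,t}\,[h(s)+h(t)+\rho|s_i-t_i|]=2\,\mathbb E_{\sigma_i}\sup_t\,[h(t)+\rho\sigma_it_i].\end{aligned}$$
In the last step, symmetry in $s$ and $t$ allows the absolute value to be dropped. Apply this for $i=1,\dots,n$ in turn, conditioning on the other signs and letting $h$ be the sum of the other terms. $\square$

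*Proof of Theorem 1.*

**Step 1: Sample one label.** Given $(\mathbf x,\mathbf y)$, choose $S^+_{\mathbf y}$ or $S^-_{\mathbf y}$ by a fair coin, and draw $J$ uniformly from the chosen set. Let $\mathbf v\in\mathbb H^c$ have $y_J\Phi(\mathbf x)$ in block $J$ and zero elsewhere. Then $\langle\mathbf W,\mathbf v\rangle=y_Jf_J(\mathbf x)$, so
$$\|\mathbf v\|\le r\qquad\text{and}\qquad L_{u_3}(f(\mathbf x),\mathbf y)=2\,\mathbb E\big[\ell(\langle\mathbf W,\mathbf v\rangle)\mid\mathbf x,\mathbf y\big].\tag{5}$$
Doing this independently for each example in $S$ gives i.i.d. vectors $\mathbf v_1,\dots,\mathbf v_n$, which do not depend on $\mathbf W$. Let $\mathbf v_1',\dots,\mathbf v_n'$ be i.i.d. copies, independent of $S$ and of the $\mathbf v_i$. By Eq. (5),
$$R^{u_3}(f)-\hat R_S^{u_3}(f)=\frac2n\,\mathbb E\Big[\sum_i\big(\ell(\langle\mathbf W,\mathbf v_i'\rangle)-\ell(\langle\mathbf W,\mathbf v_i\rangle)\big)\,\Big|\,S\Big].\tag{6}$$

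**Step 2: Apply the binary argument.** Let $G(S)$ be the supremum of Eq. (6) over $\|\mathbf W\|\le\Lambda$. A supremum of expectations is at most the expectation of the supremum. Also, exchanging $\mathbf v_i$ with $\mathbf v_i'$ preserves the joint law of these $2n$ vectors, so we may insert random signs. Thus
$$\begin{aligned}\mathbb EG&\le\frac2n\,\mathbb E\sup_{\mathbf W}\sum_i\sigma_i\big(\ell(\langle\mathbf W,\mathbf v_i'\rangle)-\ell(\langle\mathbf W,\mathbf v_i\rangle)\big)\\&\le\frac4n\,\mathbb E\sup_{\mathbf W}\sum_i\sigma_i\ell(\langle\mathbf W,\mathbf v_i\rangle)&&\text{(split the supremum)}\\&\le\frac{4\rho}n\,\mathbb E\sup_{\mathbf W}\Big\langle\mathbf W,\sum_i\sigma_i\mathbf v_i\Big\rangle&&\text{(Lemma A.1)}\\&=\frac{4\rho\Lambda}n\,\mathbb E\Big\|\sum_i\sigma_i\mathbf v_i\Big\|\le\frac{4\rho\Lambda r}{\sqrt n}.\end{aligned}$$
The last inequality uses $\mathbb E\|\sum_i\sigma_i\mathbf v_i\|^2=\sum_i\mathbb E\|\mathbf v_i\|^2\le nr^2$.

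Since $0\le L_{u_3}\le2B$, changing one example changes $G$ by at most $2B/n$. McDiarmid's inequality gives the last inequality of Eq. (4), and Lemma 1 gives the others. $\square$

### A.3 Proof of Corollary 1

For each triple, $\hat R_S^{u_3}\le\hat E$ by Lemma 1, and $K,M\ge2$. So each term on the right of Eq. (4) is at most the corresponding term in the corollary. $\square$

## Appendix B Consistency Analyses

### B.1 Tying Two Labels

We only need distributions concentrated on one instance. A predictor is then a vector $f\in\mathbb R^c$, and $P$ is a distribution of label vectors. Define
$$\phi_j^\pm=\sum_{\mathbf y:\,y_j=\pm1}P(\mathbf y)\beta^\pm_{\mathbf y},\qquad m_j=\sum_{\mathbf y}P(\mathbf y)\alpha_{\mathbf y}y_j.$$

**Lemma B.1 (Ties).** *If Eq. (2) is consistent w.r.t. Eq. (1), then for every such $P$ and all $p\ne q$,*
$$\phi_p^+\phi_q^-=\phi_p^-\phi_q^+\quad\Longrightarrow\quad m_p=m_q.\tag{7}$$

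*Proof.* The surrogate risk is $\sum_jg_j(f_j)$, where $g_j(t)=\phi_j^+\ell(t)+\phi_j^-\ell(-t)$. Each vector $(\phi_j^+,\phi_j^-)$ is nonnegative and nonzero, so the hypothesis of Eq. (7) makes $g_q$ a positive multiple of $g_p$. Choose a minimizing sequence for every $g_j$, using the same sequence for $p$ and $q$. This gives predictors with $f_p=f_q$ whose surrogate regret tends to zero.

A pair $i<j$ contributes $\frac{\alpha_{\mathbf y}}4\big(|y_i-y_j|-(y_i-y_j)\operatorname{sign}(f_i-f_j)\big)$ to Eq. (1). Hence, for a constant $C$ independent of $f$,
$$R_{0/1}^{gpr}(f)=C-\frac14\sum_{i<j}(m_i-m_j)\operatorname{sign}(f_i-f_j).\tag{8}$$
The choice $f=(m_1,\dots,m_c)$ maximizes all the summands at once. Every predictor with $f_p=f_q$ therefore has regret at least $|m_p-m_q|/4$, and consistency forces $m_p=m_q$. $\square$

For the formulation by Bayes predictors, choose minimizers in place of minimizing sequences, allowing the scores $\pm\infty$ as [1] does. This gives a surrogate Bayes predictor with $f_p=f_q$. By Eq. (8), with equal infinite scores counted as ties, it is Bayes for Eq. (1) only if $m_p=m_q$.

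Both equalities in Eq. (7) are unaffected by rescaling $P$, so the masses below need not sum to one.

### B.2 Proof of Theorem 2

Let $\gamma_{\mathbf y}=(\beta^+_{\mathbf y}\beta^-_{\mathbf y})^{1/2}$. Say that $\mathbf y$ and $\mathbf y'$ *cross* if there are $p,q$ with $(y_p,y_q)=(+1,-1)$ and $(y_p',y_q')=(-1,+1)$. For such a pair, put mass $1/\gamma_{\mathbf y}$ on $\mathbf y$ and mass $1/\gamma_{\mathbf y'}$ on $\mathbf y'$. Then $\phi_p^+\phi_q^-=1=\phi_p^-\phi_q^+$, so Lemma B.1 gives
$$0=m_p-m_q=2\Big(\frac{\alpha_{\mathbf y}}{\gamma_{\mathbf y}}-\frac{\alpha_{\mathbf y'}}{\gamma_{\mathbf y'}}\Big).$$
Thus $\alpha/\gamma$ takes the same value on crossing vectors.

Let $\mathbf e_q$ be the vector whose only relevant label is $q$. Any two distinct vectors of this form cross, and every nontrivial $\mathbf y$ crosses $\mathbf e_q$ for $q\in S^-_{\mathbf y}$. Hence $\alpha/\gamma$ is constant on the nontrivial vectors, which is the claim. $\square$

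### B.3 Proof of Corollary 2

With $k=|S^+_{\mathbf y}|$, the ratio $\beta^+_{\mathbf y}\beta^-_{\mathbf y}/\alpha_{\mathbf y}^2$ for $L_{u_1}$, $L_{u_3}$ and $L_{u_4}$ is, respectively,
$$k^2(c-k)^2/c^2,\qquad k(c-k),\qquad\max\{k,c-k\}^2.$$
For $c\ge4$, each takes different values at $k=1$ and $k=2$. Theorem 2 therefore rules out consistency. $\square$

### B.4 Proof of Proposition 1

By Theorem 2, $\gamma=\sqrt\tau\,\alpha$. It suffices to show that $s_{\mathbf y}=\beta^-_{\mathbf y}/\gamma_{\mathbf y}$ is constant, because $\beta^-=s\gamma$ and $\beta^+=\gamma/s$.

Let $\mathbf y,\mathbf y'$ cross at $p,q$. Let $\mathbf z$ have $p$ and $q$ as its only relevant labels; it is nontrivial since $c\ge3$. Choose $a,a'>0$ with $a^2+as_{\mathbf y}=1=a'^2+a's_{\mathbf y'}$. Put masses $a/\gamma_{\mathbf y}$, $a'/\gamma_{\mathbf y'}$ and $1/\beta^+_{\mathbf z}$ on $\mathbf y$, $\mathbf y'$ and $\mathbf z$. Then
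$$\phi_p^+\phi_q^-=a^2+as_{\mathbf y}=a'^2+a's_{\mathbf y'}=\phi_p^-\phi_q^+.$$
Lemma B.1 gives $0=m_p-m_q=2(a-a')/\sqrt\tau$. Hence $a=a'$, and so $s_{\mathbf y}=s_{\mathbf y'}$. As in Appendix B.2, a function that agrees on all crossing pairs is constant. $\square$
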